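# Global Adaptive Optimization of Uniformly Recurrent Markov Reward Processes without Identifiability

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the maximization of the average reward of a finite Markov chain whose law depends on a tunable vector and on $l$ unknown parameters in a compact convex set. Campos-Náñez and Patek gave conditions for convergence to a stationary point when the unknown parameters can be identified under every control. For uniformly recurrent chains with bounded, observed rewards, we show that the globally optimal reward can be approached with probability one on a single sample path, with no identifiability condition. If the model has $s$ uniformly bounded derivatives in the unknown parameters, the regret after $n$ transitions is $O(n^{(l+s)/(l+2s)})$, whatever the number of tunable parameters. For every real-analytic model with a compact control set it is $O(\sqrt n)$. Both orders are optimal for their classes and have no logarithmic factor. The bounds count transitions of the system, and the procedure requires global computations on the model. We apply the results to pricing in loss networks.**

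## I. Introduction

When a controlled Markov chain is too large for dynamic programming, a common remedy is to tune a parameterized policy along a sample path. Marbach and Tsitsiklis [2] do this with gradient estimates collected over regenerative cycles. Campos-Náñez and Patek [1] add a recursive estimator for unknown model parameters. Their main result [1, Prop. 1] asserts convergence to the true parameters and to a stationary point of the average reward. It requires an estimator that is stable around the true parameters under every fixed control, and it gives no rate for the reward. Later gradient methods for unknown systems also give local guarantees, either stationarity [3]–[5] or, for deterministic dynamics, approximate local maximality [6].

Global optimality has a separate history. Certainty equivalence attains it under identifiability [7] and can fail otherwise [8]. Reward-biased estimation restores it asymptotically [9], [10], and logarithmic regret is possible for finite sets of policies [11]. General regret bounds are available in terms of the eluder dimension and related complexity measures [12]–[14]. Polynomial approximation could presumably be used to bound those measures for our models, but that route loses logarithmic factors. The closest explicit rates that we know concern independent observations. Liu and Wang [15] obtain regret $\sqrt n$ for smooth parametric models, under a growth condition that makes the parameter identifiable. Liu, Wang and Singh [16] obtain $n^{(K+s)/(K+2s)}$ for rewards with $s$ derivatives in a control from $[0,1]^K$. Both results hold up to logarithmic factors.

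In this paper we remove the identifiability condition of [1], strengthen stationarity to global optimality, and find the exact order of the worst-case regret. We assume uniform recurrence and bounded, observed rewards.

1. With $s$ bounded derivatives in the $l$ unknown parameters, the regret is $O(n^{(l+s)/(l+2s)})$ on any control set. The smoothness assumed in [1] gives $O(n^{(l+2)/(l+4)})$.
2. On a cube of controls, the rate of [16] holds for Markov chains and without logarithms.
3. Every real-analytic model with a compact control set has regret $O(\sqrt n)$, with a model-dependent constant. The proof rests on a uniform finite generation property of analytic families.
4. All three orders are optimal. The first exponent cannot be lowered even if one fixes a suitable model and ignores a null set of parameters.

These gains have two costs. We observe rewards, which [1] does not require. We also replace the inexpensive gradient recursion by a search that performs global computations on the model, and we make no claim of computational efficiency.

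Section II contains the assumptions and the estimation tools. Section III presents the procedure, its convergence and the lower bounds. Section IV treats loss networks.

## II. Adaptive Control without Identifiability

Let $S=\{1,\dots,N\}$ be the state space and $U\subset\mathbb R^K$ a nonempty control set. Let $\Theta\subset[0,1]^l$ be compact and convex, with nonempty interior. We know the transition matrices $P(u,\theta)=[p_{ij}(u,\theta)]$, which are continuous in $\theta$, and the mean rewards $g_i(u,\theta)\in[0,1]$. We do not know the true parameter $\theta^*\in\Theta$.

At time $t$, a procedure chooses $v_t\in U$ from the past observations, possibly at random. The chain then moves from $i_t$ to $j$ with probability $p_{i_tj}(v_t,\theta^*)$. Let $\lambda(u,\theta)$ be the average reward of the constant control $u$, and write $\lambda(u)=\lambda(u,\theta^*)$. The optimal reward and the regret are

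$$\lambda^*=\sup_{u\in U}\lambda(u),\qquad R_n=E\sum_{t<n}\big(\lambda^*-\lambda(v_t)\big).$$

### A. Structural Assumptions

*Assumption 1 (Recurrence):* There are a state $i^*$ and a known constant $\bar\tau$ such that $\tau=\min\{t\ge1:i_t=i^*\}$ has mean at most $\bar\tau$, from every initial state and under every $P(u,\theta)$.

Assumptions 1 and 3 of [1] imply this with $\bar\tau=N\epsilon^{-N}$, where $\epsilon$ is their lower bound on nonzero transition probabilities. Here transition probabilities may vanish at some controls, and the chain may be periodic.

*Assumption 2 (Observed rewards):* With $i_{t+1}$ we observe a reward $r_t\in[0,1]$, whose conditional mean given the past and $v_t$ is $g_{i_t}(v_t,\theta^*)$.

Some such condition is needed once identifiability is dropped. With one state and an unobserved reward $\sin^2(u-\theta^*)$, nothing can be learned.

*Assumption 3 (Regularity):* One of the following holds, where $s\ge1$ is an integer and $B$ is known.

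(i) The functions $p_{ij}$ and $g_i$ are $s$ times differentiable in $\theta$ near $\Theta$. Every partial derivative $\partial$ in $\theta$ of order $1,\dots,s$ satisfies $|\partial g_i|+\sum_j|\partial p_{ij}|\le B$ on $U\times\Theta$. In this case put $d=l/s$.

(ii) $U=[0,1]^K$, and the same condition holds for derivatives in $u$. Put $d=K/s$.

(iii) $U$ is compact, and $p_{ij}$ and $g_i$ are real analytic on a neighborhood of $U\times\Theta$. Put $d=0$.

The regret exponent will be

$$\sigma=\frac{1+d}{2+d}.$$

Assumption 2 of [1] gives case (i) with $s=2$. Below, $C$ denotes constants that do not depend on $\theta^*$ or on the indices $k,m,n$.

### B. Preliminaries

*Lemma 1:* Under Assumptions 1–3:

(a) In cases (i) and (ii), the derivatives of $\lambda(u,\theta)$ of order at most $s$ in the corresponding variable are bounded in terms of $B,\bar\tau,s$. In case (iii), $\lambda$ is analytic near $U\times\Theta$.

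(b) There are martingale differences $\xi_t$ with $|\xi_t|\le3\bar\tau$ such that, on every time interval $I$ during which the control is constant,

$$\Big|\sum_{t\in I}\big(r_t-\lambda(v_t)\big)-\sum_{t\in I}\xi_t\Big|\le2\bar\tau. \tag{1}$$

*Proof:* Let $Q$ be $P$ with column $i^*$ set to zero, and let $Z=\sum_{k\ge0}Q^k=(I-Q)^{-1}$. The row sums of $Z$ are the means of $\tau$, so they lie in $[1,\bar\tau]$. The renewal reward theorem gives $\lambda=(Zg)_{i^*}/(Z\mathbf 1)_{i^*}$. Part (a) follows from this formula and repeated use of $\partial Z=Z(\partial Q)Z$.

At $\theta^*$, put $h=Z(g-\lambda\mathbf 1)$. Then $|h_i|\le\bar\tau$ and $h_{i^*}=0$, so $h=g-\lambda\mathbf 1+Ph$. Hence

$$\xi_t=r_t-\lambda(v_t)+h_{i_{t+1}}(v_t)-h_{i_t}(v_t)$$

has conditional mean zero, and (1) follows by telescoping. ■

We will use the barycentric spanners of Awerbuch and Kleinberg [17]. Every nonempty bounded subset of $\mathbb R^p$ or $\mathbb C^p$ contains $p$ points, with repetitions allowed, of which each member is a linear combination with coefficients of modulus at most 2. Indeed, choose from the set a basis of its span whose determinant has at least half the supremal modulus, and apply Cramer's rule.

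Case (iii) needs an analogue for analytic families, whose span may have infinite dimension. Call a set or map *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$, identifying $\mathbb C$ with $\mathbb R^2$. We use two known facts.

- Semialgebraic sets are definable, as is the restriction to a compact box of a function analytic near that box. Definability is preserved by first-order definitions. The members of a definable family of sets have a uniformly bounded number of connected components [18].
- (Cartwright's theorem [19, Ch. 2].) If $\varphi(t)=\sum_k c_kt^k$ takes each value at most $\nu$ times in $|t|<1$, then $\max_{|t|\le1/2}|\varphi(t)|\le C_\nu\max_{k\le\nu}|c_k|$.

A *tame family* is a uniformly bounded set $\{F(y,\cdot):y\in Y\}$ of holomorphic maps from an open ball of $\mathbb C^l$ to $\mathbb C^p$, where $Y$ and $F$ are definable. Sums, products, finite unions and restrictions to smaller balls preserve tameness.

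The next proof follows Rückert's proof that convergent power series form a Noetherian ring [20], keeping every bound uniform. For earlier uses of valency and of uniform Weierstrass division in analytic families, see [21], [22].

*Lemma 2:* Let $\mathcal F$ be a tame family. There are a smaller concentric ball $V$, an integer $D$ and a tame family $\mathcal Q$ of scalar functions on $V$ with the following property. Every nonempty subset $\mathcal G\subset\mathcal F$, definable or not, contains $f_1,\dots,f_D$ such that each $f\in\mathcal G$ satisfies

$$f=\sum_{j=1}^Dq_jf_j\quad\text{on }V,\qquad\text{for some }q_1,\dots,q_D\in\mathcal Q.$$

*Proof:* Call this statement $H(l,p)$, and center the ball at 0. Barycentric spanners give $H(0,p)$. The following two steps complete an induction.

*Step 1: $H(l,1)$ and $H(l,p-1)$ imply $H(l,p)$.* Apply $H(l,1)$ to the first components of $\mathcal F$, obtaining $V,D,\mathcal Q$. The last $p-1$ components of the maps $f-\sum_{j\le D}q_jf_j$, with $f,f_j\in\mathcal F$ and $q_j\in\mathcal Q$, form a tame family $\mathcal F'$.

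Given $\mathcal G$, choose $f_j\in\mathcal G$ and $q_j^f\in\mathcal Q$ so that $f'=f-\sum_jq_j^ff_j$ has zero first component for each $f\in\mathcal G$. By $H(l,p-1)$ for $\mathcal F'$, there are boundedly many $h_i\in\mathcal G$ with $f'=\sum_i\tilde q_i^fh_i'$ on a fixed smaller ball. Therefore

$$f=\sum_i\tilde q_i^fh_i+\sum_j\Big(q_j^f-\sum_i\tilde q_i^fq_j^{h_i}\Big)f_j .$$

The coefficients lie in a tame family that does not depend on $\mathcal G$.

*Step 2: if $H(l-1,p)$ holds for all $p$, then $H(l,1)$ holds.* Rescale the ball to radius 4 and put $\|f\|=\max_{|z|\le1}|f(z)|$. Consider the nonconstant functions $t\mapsto f(4te)$ on the unit disc, for $f\in\mathcal F$ and $|e|=1$. Their level sets are discrete and form a definable family, so they have at most $\nu$ points for some $\nu$. Perturbing the level shows that this bound also holds with multiplicities. Cartwright's theorem and Cauchy's estimates give

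$$\max_{|z|\le2}|f(z)|\le C\|f\|,\qquad f\in\mathcal F.$$

By Montel's theorem, the functions $f/\|f\|$ with $f\ne0$ have compact closure $\mathcal K$ for locally uniform convergence on $|z|<2$. Every $\psi\in\mathcal K$ has $\|\psi\|=1$.

Fix $\psi\in\mathcal K$. Choose unitary coordinates $z=(z',\zeta)$ in which $\psi(0,\cdot)\not\equiv0$. There are a ball $V'$ about $0\in\mathbb C^{l-1}$ and $\varrho,\kappa>0$ such that $V'\times\{|\zeta|\le\varrho\}$ lies in the unit ball and $|\psi|\ge2\kappa$ on $V'\times\{|\zeta|=\varrho\}$. The number $p$ of zeros of $\psi(z',\cdot)$ in $|\zeta|<\varrho$ does not depend on $z'\in V'$. Consider the definable family of pairs $f,f_0\in\mathcal F$ with

$$f_0\ne0,\qquad\big\|f_0/\|f_0\|-\psi\big\|<\kappa,\qquad\|f\|\le2\|f_0\|. \tag{2}$$

For these pairs, $|f/f_0|\le2/\kappa$ on $V'\times\{|\zeta|=\varrho\}$. By Rouché's theorem, $f_0(z',\cdot)$ has $p$ zeros in the disc. Weierstrass preparation gives $f_0=G\Pi$, where $G$ is holomorphic without zeros and $\Pi$ is the monic polynomial in $\zeta$ with those $p$ zeros. Its coefficients are holomorphic in $z'$. Suppressing $z'$, define

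$$q^f(\zeta)=\frac1{2\pi\mathrm i}\oint_{|t|=\varrho}\frac{f(t)}{f_0(t)}\frac{dt}{t-\zeta},\qquad r^f(\zeta)=\frac1{2\pi\mathrm i}\oint_{|t|=\varrho}\frac{f(t)}{f_0(t)}\frac{\Pi(t)-\Pi(\zeta)}{t-\zeta}\,dt .$$

Cauchy's formula for $f/G$ gives $f=q^ff_0+Gr^f$. We have $|q^f|\le4/\kappa$ for $|\zeta|\le\varrho/2$. Also, $r^f$ is a polynomial in $\zeta$ of degree less than $p$, with uniformly bounded holomorphic coefficients.

These objects depend definably on the pair. For each $z'$, $\Pi$ is the only monic polynomial of degree $p$ for which $|f_0/\Pi|$ is bounded above and away from zero on the disc. Next, $r^f$ is the only polynomial of degree less than $p$ for which $f/f_0-r^f/\Pi$ is bounded there. Finally, $q^f$ is the continuous extension of this difference. Thus the coefficient vectors of the $r^f$ form a tame family on $V'$, and the $q^f$ form one near 0.

Now let $\mathcal G\ne\{0\}$ be given, the other case being trivial. Choose $f_0\in\mathcal G$ with $\|f_0\|\ge\frac12\sup_{\mathcal G}\|f\|$, and suppose that it satisfies the middle condition of (2). By $H(l-1,p)$, there are boundedly many $f_j\in\mathcal G$ with $r^f=\sum_jq_j(z')r^{f_j}$ for all $f\in\mathcal G$. The sum is empty if $p=0$. Hence, on a fixed ball,

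$$f=q^ff_0+\sum_jq_j\,\big(f_j-q^{f_j}f_0\big),$$

which is a representation of the required kind.

Finitely many of the neighborhoods in (2) cover $\mathcal K$. Take the smallest of the resulting balls, the largest $D$, and the union of the coefficient families together with 0. ■

### C. Estimation

We estimate rewards without estimating $\theta^*$. The next lemma says that a bounded number of test controls determine the rewards of all remaining candidates, once the correct cell of a partition is known. Put $\epsilon_k=2^{-k}$.

*Lemma 3:* Under Assumptions 1 and 3, there are constants $D,\Gamma\ge1$ and the following objects, none depending on $\theta^*$:

- a forest whose set $\mathcal N_k$ of nodes of depth $k\ge0$ has at most $C2^{kd}$ elements, with a nonempty set $U_x\subset U$ for each node $x$;
- for each node $x$, nonempty $W\subset U_x$ and $c\in[0,1]$, test controls $u^1,\dots,u^D\in W$ and functions $a_j:W\to\mathbb R$ with $\sum_j|a_j|\le\Gamma$.

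For every $\theta^*$ there is a branch $x_0,x_1,\dots$ along which the sets $U_{x_k}$ are nested and $\sup_{U_{x_k}}\lambda=\lambda^*$. Moreover, if $x=x_k$ and $|\lambda-c|\le\epsilon_k$ on $W$, then

$$\Big|\lambda(u)-c-\sum_ja_j(u)\big(\lambda(u^j)-c\big)\Big|\le\frac{\epsilon_k}{20},\qquad u\in W. \tag{3}$$

*Proof:* *Case (i).* Let $\mathcal N_k$ consist of the closed dyadic subcubes of $[0,1]^l$ of side $2^{-j_k}$ that meet $\Theta$, where $j_k=j_0+\lceil k/s\rceil$. The parent of a node is the cube of the preceding depth that contains it. Put $U_x=U$, fix $\theta_x\in x\cap\Theta$, and take a branch of cubes containing $\theta^*$.

Let $\phi(u)\in\mathbb R^D$ list the constant 1 and the $\theta$-derivatives of $\lambda$ at $(u,\theta_x)$ of orders $0,\dots,s-1$. By Lemma 1, $\phi$ is bounded. A barycentric spanner of $\phi(W)$ gives $\phi(u)=\sum_ja_j(u)\phi(u^j)$, with $\sum_ja_j=1$ and $\sum_j|a_j|\le2D=\Gamma$.

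For $x=x_k$, Taylor's theorem places $\lambda(u)$ within $C2^{-sj_k}$ of a linear function of $\phi(u)$, the same function for all $u$. The left side of (3) is therefore at most $(1+2D)C2^{-sj_0}\epsilon_k$. Choose $j_0$ large.

*Case (ii).* Use cubes of the same sides in $[0,1]^K$, with $U_x=x$, and a branch through a maximizer of $\lambda$. Let $\phi(u)$ list the monomials in $u$ of degree less than $s$. The same argument applies.

*Case (iii).* Fix a point of $\Theta$ and cover $U$ by finitely many small boxes. On a complex ball about that point, the functions $\lambda(u,\cdot)-c$, with $u$ in these boxes and $c\in[0,1]$, extend to a tame family. Apply Lemma 2, and cover $\Theta$ by finitely many of the resulting balls with their radii halved.

By Cauchy's estimates, there are constants $D$ and $C_1\ge1$ with the following property. For every sufficiently small cube $x$ meeting $\Theta$, and all $W$ and $c$, there are $u^1,\dots,u^D\in W$ with

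$$\lambda(u,\theta)-c=\sum_jq_j(u,\theta)\big(\lambda(u^j,\theta)-c\big),\qquad u\in W,\ \theta\in x\cap\Theta,$$

where $|q_j|\le C_1$ and $q_j$ is $C_1$-Lipschitz in $\theta$. Taking real parts, we may assume that $q_j$ is real.

Use the forest of case (i), but with $j_k=j_0$ at every depth. Put $a_j(u)=q_j(u,\theta_x)$ and $\Gamma=DC_1$. Since $|\lambda(u^j)-c|\le\epsilon_k$, the left side of (3) is at most $DC_1\sqrt l\,2^{-j_0}\epsilon_k$. Again choose $j_0$ large. ■

## III. Adaptive Optimization

The procedure combines several known ideas: elimination with approximately linear features [23], optimistic tree search [24], and abandoning a policy whose rewards fall behind its promise [25]. As in [26], confidence requirements are relaxed near the final accuracy. The analysis needs concentration only along the branch of Lemma 3, so no union bound over the forest is taken.

Time is divided into epochs $m=1,2,\dots$. Epoch $m$ contains a fresh search lasting exactly $2^m$ transitions, with parameters

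$$\bar k=\Big\lfloor\frac m{2+d}\Big\rfloor,\qquad\rho=\frac1{40\Gamma},\qquad A_k=\frac{72\bar\tau^2}{\rho^2}\,2^{(\bar k-k)/2},\qquad L_k=\lceil A_k\epsilon_k^{-2}\rceil .$$

An *entry* of depth $k\le\bar k$ is a triple $(x,W,c)$ as in Lemma 3, with $x\in\mathcal N_k$. A *run* for this entry applies one control of $W$ repeatedly. The run *fails*, and stops, as soon as

$$\sum_{t\text{ in the run}}\big(r_t-(c-2\epsilon_k)\big)<-A_k/\epsilon_k. \tag{4}$$

Each new entry places the following tasks on a list.

- **Hold**, with priority $c-2\epsilon_k$. Run any one control of $W$ until the run fails.
- **Probe**, with priority $c$, only if $k<\bar k$. Run each test control $u^j$ for $L_k$ transitions. If a run fails, end the task. Otherwise let $\bar r_j$ be the mean reward of run $j$, rounded to the nearest multiple of $\rho\epsilon_k$, and compute

$$\hat\lambda(u)=c+\sum_ja_j(u)(\bar r_j-c),\qquad\hat c=\sup_W\hat\lambda,\qquad W'=\Big\{u\in W:\hat\lambda(u)\ge\hat c-\tfrac{3}{10}\epsilon_k\Big\}.$$

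  Let $c'$ be the projection of $\hat c+\epsilon_k/10$ onto $[0,1]$. For each child $y$ of $x$ with $W'\cap U_y\ne\emptyset$, create the entry $(y,W'\cap U_y,c')$.

The search starts with the entries $(x,U_x,1)$, $x\in\mathcal N_0$. Until its time is used up, it executes a task of highest priority and then deletes that task. A hold of depth 0 has priority $-1$ and cannot fail, so the list is never empty. Because of the rounding, only finitely many entries are possible in an epoch. All arbitrary choices can thus be fixed in advance, and the procedure is measurable.

The epoch reports three quantities. The control $u_m$ is the one applied at an independent, uniformly chosen time of the search. The estimate $\tilde\lambda_m$ is the mean reward of the search.

The third is an estimate $\tilde\theta_m$, which the search does not use. By separability, fix controls $w_1,w_2,\dots$ such that the functions $P(w_j,\cdot)$ are dense, in the uniform norm, among the functions $P(u,\cdot)$. Before the search, wait for $i^*$ under $w_1$, and then observe one regenerative cycle under each of $w_1,\dots,w_m$. Let $\hat P_{m,j}$ be the empirical transition matrix of all such cycles so far under $w_j$, with uniform rows at unvisited states. Let $\tilde\theta_m$ minimize $\sum_{j\le m}2^{-j}\|\hat P_{m,j}-P(w_j,\theta)\|$ over $\Theta$.

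### A. Convergence of the Procedure

Let $\underline c_m\ge-1$ be the lowest priority of a task started in epoch $m$. We first show that the search earns nearly $\underline c_m$ per transition, however wrong its estimates are.

*Lemma 4:* On every sample path, the search of epoch $m$ makes at most $C2^{m\sigma}$ runs. Every initial segment $I$ of the search satisfies

$$\sum_{t\in I}(\underline c_m-r_t)\le C2^{m\sigma}.$$

*Proof:* The sum in (4) decreases by at most 1 per step, so it never falls below $-2A_k/\epsilon_k$. Thus the total shortfall of a hold, relative to its priority, is at all times at most $2A_k/\epsilon_k$. For a probe it is at most

$$D\big(2A_k/\epsilon_k+2\epsilon_kL_k\big)\le6DA_k/\epsilon_k.$$

Each node receives at most one entry, so all shortfalls together are at most

$$8D\sum_{k\le\bar k}|\mathcal N_k|\frac{A_k}{\epsilon_k}\le C\sum_{k\le\bar k}2^{k(1+d)}2^{(\bar k-k)/2}\le C2^{\bar k(1+d)}\le C2^{m\sigma}.$$

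The number of runs is at most $(D+1)\sum_{k\le\bar k}|\mathcal N_k|$, which obeys the same bound. ■

*Lemma 5:* Under Assumptions 1–3, the variable $Y_m=(\lambda^*-\underline c_m)^+/\epsilon_{\bar k}$ satisfies $\Pr(Y_m>y)\le Ce^{-\sqrt y/2}$ for all $y\ge0$.

*Proof:* Call an entry $(x,W,c)$ of depth $k$ *sound* if $x=x_k$ and

$$c\ge\lambda^*,\qquad\lambda\ge c-\epsilon_k\text{ on }W,\qquad W\supset\{u\in U_x:\lambda(u)>\lambda^*-\epsilon_k/10\}.$$

The initial entry at $x_0$ is sound. Call a run of a sound entry *misleading* if it fails, or if it is a completed probe run whose mean reward differs from $\lambda(u^j)$ by more than $\rho\epsilon_k$.

Condition on the past at the start of a run of a sound entry. Let $M_i$ be the sum of its first $i$ variables $\xi_t$. Note that $\rho A_k\ge4\bar\tau$. By (1) and soundness, failure implies $M_i+i\epsilon_k<-A_k/(2\epsilon_k)$ for some $i$. By Hoeffding's lemma,

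$$\exp\Big(-\frac{2\epsilon_k}{9\bar\tau^2}(M_i+i\epsilon_k)\Big)$$

is a supermartingale. The maximal inequality bounds the probability of failure by $\exp(-A_k/(9\bar\tau^2))$.

An inaccurate mean implies $|M_{L_k}|>\rho\epsilon_kL_k/2$. By Azuma's inequality, this has probability at most $2\exp(-\rho^2A_k/(72\bar\tau^2))$. The run is therefore misleading with probability at most

$$3\exp\big(-2^{(\bar k-k)/2}\big). \tag{5}$$

Suppose next that a sound probe is completed with no misleading run, and put $\delta=\epsilon_k/10$. By (3), on $W$,

$$|\hat\lambda-\lambda|\le\epsilon_k/20+2\Gamma\rho\epsilon_k=\delta.$$

Since $\sup_W\lambda=\lambda^*$, we get $|\hat c-\lambda^*|\le\delta$, and hence $\lambda^*\le c'\le\hat c+\delta$. On $W'$ we have $\lambda\ge\hat c-4\delta\ge c'-\epsilon_{k+1}$. Any $u\in U_{x_{k+1}}$ with $\lambda(u)>\lambda^*-\delta$ lies in $W$ and has $\hat\lambda(u)>\hat c-3\delta$, so it lies in $W'$. The probe thus creates a sound entry of depth $k+1$.

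Fix $k\le\bar k$ and suppose that no run of depth at most $k$ is misleading. Whenever a task is selected, the list then contains a sound probe of depth less than $k$ or the sound hold of depth $k$. Consequently $\underline c_m\ge\lambda^*-2\epsilon_k$. Sound entries make at most $D+1$ runs at each depth, so (5) gives

$$\Pr\big(Y_m>2^{\bar k-k+1}\big)\le3(D+1)\sum_{j\le k}\exp\big(-2^{(\bar k-j)/2}\big)\le C\exp\big(-2^{(\bar k-k)/2}\big).$$

Since $Y_m\le2^{\bar k+1}$ always, the claim follows by rounding $y\ge2$ down to a power of 2. ■

We can now prove the main result.

*Proposition 1:* Under Assumptions 1–3, the following hold for every $\theta^*\in\Theta$ and every initial state.

(a) $R_n\le Cn^\sigma$ for all $n\ge1$. With probability one, for all large $n$,

$$n\lambda^*-\sum_{t<n}r_t\le Cn^\sigma(\log\log n)^2 .$$

(b) With probability one, $\lambda(u_m)\to\lambda^*$ and $\tilde\lambda_m\to\lambda^*$. Moreover,

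$$E[\lambda^*-\lambda(u_m)]+E|\tilde\lambda_m-\lambda^*|\le C2^{-m(1-\sigma)}.$$

If $U=\mathbb R^K$ and $p_{ij},g_i$ have bounded first and second derivatives in $u$, then also $\nabla\lambda(u_m)\to0$ with probability one.

(c) If every $P(u,\theta^*)$ is irreducible, then with probability one $\tilde\theta_m$ approaches the set

$$\Theta^*=\{\theta\in\Theta:P(u,\theta)=P(u,\theta^*)\text{ for all }u\in U\}.$$

In case (i), $C$ depends only on $l,s,B,\bar\tau$. In case (ii), it depends only on $K,s,B,\bar\tau$. In case (iii), it depends on the model.

*Proof:* We have $2^m\epsilon_{\bar k}\le2\cdot2^{m\sigma}$. By Lemma 4, every initial segment $I$ of search $m$ therefore satisfies

$$\sum_{t\in I}(\lambda^*-r_t)\le C(1+Y_m)2^{m\sigma}. \tag{6}$$

Lemma 5 gives $EY_m\le C$. With the Borel–Cantelli lemma, it also gives $Y_m\le16\log^2m$ for all large $m$, with probability one.

Let $I_m$ be the whole search. Apply (1) to each run and use the bound on the number of runs. Since $\sigma\ge1/2$,

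$$E\Big|\sum_{t\in I_m}\big(r_t-\lambda(v_t)\big)\Big|\le3\bar\tau2^{m/2}+C2^{m\sigma}\le C2^{m\sigma}. \tag{7}$$

Together, (6) and (7) give

$$E\sum_{t\in I_m}\big(\lambda^*-\lambda(v_t)\big)\le C2^{m\sigma}. \tag{8}$$

Only epochs with $2^m\le n+2$ begin before time $n$. The time spent outside the searches in the first $m$ epochs has mean $O(m^2)$, so it is $o(2^{m/2})$ with probability one. The terms in (8) are nonnegative. Summing (8) and (6) over these epochs proves (a).

The bound in (b) follows from (7) and (8) on dividing by $2^m$. It is summable in $m$, which gives convergence with probability one. Under the additional hypothesis, the proof of Lemma 1 shows that $\nabla\lambda$ is $L$-Lipschitz for some $L>0$. Then

$$\lambda^*\ge\lambda\big(u+\nabla\lambda(u)/L\big)\ge\lambda(u)+\|\nabla\lambda(u)\|^2/(2L),$$

so $\nabla\lambda(u_m)\to0$.

For (c), the cycles observed under $w_j$ are independent and identically distributed, and each state is visited with positive probability. Hence $\hat P_{m,j}\to P(w_j,\theta^*)$ for every $j$, with probability one. The criterion defining $\tilde\theta_m$ then converges uniformly to $\sum_j2^{-j}\|P(w_j,\theta^*)-P(w_j,\theta)\|$. This function is continuous and vanishes exactly on $\Theta^*$. Compactness of $\Theta$ completes the proof. ■

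In particular, under irreducibility $\tilde\theta_m\to\theta^*$ as soon as each wrong parameter is distinguished by *some* control, whereas [1] needs identification under *every* control. If $U$ is compact and $\lambda$ is continuous, every limit point of $u_m$ is a global maximizer. On $\mathbb R^K$, no method can promise a limiting maximizer, since the supremum need not be attained.

### B. Optimality of the Rates

The examples have states $\{0,1\}$, rewards $r_t=i_t$, and $p_{01}=p_{11}=f(u,\theta)\in[\frac14,\frac12]$. Thus $\lambda=f$, and Assumptions 1 and 2 hold. The next lemma is the standard argument of [27].

*Lemma 6:* Let $U_1,\dots,U_M$ be disjoint Borel subsets of $U$, and let $J$ be uniform on $\{1,\dots,M\}$. Suppose that $\theta^*$ is drawn together with $J$, and that $0\le f(\cdot,\theta^*)-f_0\le2\Delta\mathbf 1_{U_J}$ for a fixed $f_0:U\to[\frac14,\frac12]$. Then every procedure satisfies

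$$\Pr(v_t\in U_J)\le1/M+4\Delta\sqrt{n/M},\qquad t\le n.$$

*Proof:* If the data are generated from $f_0$, the probability is at most $1/M$. The relative entropy between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. By the chain rule, the relative entropy of the history under $f_0$ with respect to that under $f(\cdot,\theta^*)$ is at most

$$\tfrac{64}3\Delta^2\,E_{f_0}\#\{t<n:v_t\in U_J\}.$$

Its average over $J$ is at most $\frac{64}3\Delta^2n/M$. Apply the inequalities of Pinsker and Jensen. ■

*Proposition 2:* Fix $K,l,s\ge1$. In (a) and (b), $\Theta=[0,1]^l$. The constant $c_0>0$, and a bound on all derivatives of the models in $(u,\theta)$ of order at most $s$, depend only on $K,l,s$.

(a) Let $U=\mathbb R^K$ and $d=l/s$, or let $U=[0,1]^K$ and $d=\min(K,l)/s$. For every $n$ there is a model on which every procedure has

$$\sup_{\theta^*}R_n\ge c_0n^\sigma,\qquad\sup_{\theta^*}E[\lambda^*-\lambda(v_n)]\ge c_0n^{\sigma-1}.$$

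(b) For $U=\mathbb R^K$, there are a single model and a set $\Theta_0\subset\Theta$ of Lebesgue measure at least $1/2$ such that every procedure has

$$\limsup_{n\to\infty}\frac{\log R_n}{\log n}\ge\frac{l+s}{l+2s}\qquad\text{for almost every }\theta^*\in\Theta_0.$$

(c) There is a model of type (iii) on which every procedure has $\sup_{\theta^*}R_n\ge\sqrt n/16$ for all $n$.

*Proof:* (a) Put $b=ds$, $q=\lceil4n^{1/(b+2s)}\rceil$, $M=q^b$ and $\Delta=q^{-s}/4$. Split $[0,1]^b$ into $M$ equal cubes. Let $\chi_j$ be a rescaled copy of a fixed smooth nonnegative bump with maximum 1, supported inside cube $j$. Regard it as a function of the first $b$ coordinates.

If $U=[0,1]^K$, let $\psi_j=\chi_j$. If $U=\mathbb R^K$, let the $\psi_j$ be translates of a fixed such bump, with disjoint supports. Set

$$f(u,\theta)=\tfrac14+\Delta\sum_j\psi_j(u)\chi_j(\theta).$$

Its derivatives of order at most $s$ are bounded independently of $n$. Place $\theta^*$ at a maximum of $\chi_J$, and let $U_j$ be the support of $\psi_j$. Lemma 6 gives $\Pr(v_t\in U_J)\le1/2$ for $t\le n$. Every control outside $U_J$ loses $\Delta$, which has order $n^{\sigma-1}$.

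(b) We nest the construction, in the manner of [28], over a Cantor set of positive measure. Put $q_k=2^{k!}$, $M_k=q_k^l$ and $\eta_k=2^{-k-1}/l$. Starting from $\Theta$, split each cube of level $k-1$ into $M_k$ equal cubes, and shrink each about its center by the factor $1-\eta_k$. These are the cubes of level $k$. They are indexed by words $w$ of length $k$, and we call their side $b_k$. The set $\Theta_0$ of points that survive all levels has measure $\prod_k(1-\eta_k)^l\ge1/2$.

Choose a smooth $\chi_w$ with values in $[0,1]$, equal to 1 on cube $w$ and supported inside the unshrunk cube. Its derivatives of order at most $s$ can be bounded by $C(\eta_kb_k)^{-s}$. Put $\Delta_k=8^{-k}(\eta_kb_k)^s$, so that $\sum_{j\ge k}\Delta_j\le2\Delta_k$. Give each finite word its own translate $\psi_w$ of a fixed bump on $\mathbb R^K$, with disjoint supports. Writing $w|k$ for the first $k$ letters of $w$, set

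$$f(u,\theta)=\tfrac14+\sum_w\psi_w(u)\sum_{k=1}^{|w|}\Delta_k\chi_{w|k}(\theta).$$

Its derivatives of order $1,\dots,s$ are bounded by $C\sum_k8^{-k}$.

Draw $\theta^*$ uniformly from $\Theta_0$. The letters of its address $\omega$ are independent and uniform, and $\lambda^*=\frac14+\sum_k\Delta_k$. Condition on $\omega|(k-1)$. Let $f_0$ retain the terms of $f(\cdot,\theta^*)$ of levels below $k$. Let $U_j$ be the union of the supports of those $\psi_w$ for which $w$ begins with $\omega|(k-1)$ followed by $j$. Lemma 6 applies with $J=\omega_k$ and $\Delta=\Delta_k$, and controls outside $U_J$ lose at least $\Delta_k$.

Let $n_k=\lfloor4^{-k}M_k/\Delta_k^2\rfloor$, and let $\pi_k(\theta^*)$ be the expected fraction of the first $n_k$ controls that lie in $U_J$. The average of $\pi_k$ over $\Theta_0$ is at most $1/M_k+4\cdot2^{-k}$, which is summable. Hence $\pi_k\to0$ almost everywhere, and then $R_{n_k}\ge n_k\Delta_k/2$ for large $k$. Finally, $\Delta_k=q_k^{-s+o(1)}$ and $n_k=q_k^{l+2s+o(1)}$, which gives the exponent.

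(c) Take $U=\{1,2,3,4\}$, $\Theta=[0,1]^4$ and $f(j,\theta)=(1+\theta_j)/4$. Let $\theta^*$ be $4\Delta$ times the $J$-th unit vector, with $\Delta=1/(8\sqrt n)$. Lemma 6 gives $\Pr(v_t=J)\le1/2$. ■

For $s=2$, the models in (a) and (b) satisfy Assumptions 1–3 of [1]. Thus $n^{(l+2)/(l+4)}$ is the exact order of the worst-case regret in that setting, when bounded rewards are observed and identifiability is dropped.

### C. The Identifiable Case

For comparison, suppose that an estimator satisfies the mean-square form of the rate asserted in [1, Cor. 1]. Certainty equivalence [7] then has logarithmic regret at almost every parameter. This needs neither concavity, nor a unique optimum, nor observed rewards.

*Proposition 3:* Let Assumptions 1 and 3(i) hold with $s=2$. Suppose that an estimate $\hat\theta_m\in\Theta$, available at the start of regenerative cycle $m$, satisfies $E\|\hat\theta_m-\theta^*\|^2=O(1/m)$ for every $\theta^*$, however the controls are chosen. During cycle $m$, apply a control that maximizes $\lambda(\cdot,\hat\theta_m)$ to within $1/m$. Then $R_n=O(\log n)$ for almost every $\theta^*$, with a constant depending on $\theta^*$.

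*Proof:* By Lemma 1(a), there is an $L$ for which all the functions $F_u(\theta)=\lambda(u,\theta)+L\|\theta\|^2$ are convex. So is $F=\sup_uF_u$. By Alexandrov's theorem [29], a finite convex function has a second-order Taylor expansion at almost every interior point. Let $\theta^*$ be such a point.

If $u$ is $\eta$-optimal for some $\theta$ near $\theta^*$, convexity gives

$$2F(\theta)-2\eta\le2F_u(\theta)\le F_u(\theta^*)+F(2\theta-\theta^*).$$

Therefore

$$\lambda^*-\lambda(u)\le F(\theta^*)-2F(\theta)+F(2\theta-\theta^*)+2\eta\le C_{\theta^*}\|\theta-\theta^*\|^2+2\eta.$$

After enlarging $C_{\theta^*}$, the resulting bound on $\lambda^*-\lambda(u)$ holds for all $\theta\in\Theta$. Cycle $m$ has conditional mean length at most $\bar\tau$, so it contributes $O(1/m)$ to the regret. ■

## IV. Pricing in Loss Networks: an Illustration

Consider the network of [1, Sec. IV]. There are $K$ classes of calls, and at most $H$ calls can be present at once. Prices lie in $U=\prod_k[0,\bar u_k]$. Calls of class $k$ arrive at rate $\alpha_k(u,\theta)\ge0$, which may depend on all prices. A call is admitted if capacity permits, pays $u_k$, and ends at rate $\beta_k(\theta)>0$. We uniformize at a rate $\nu^*$ that bounds the total event rate, and divide payments by $\max_k\bar u_k$.

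*Corollary 1:* If the rates are real analytic near $U\times\Theta$, the procedure has regret $O(\sqrt n)$ with respect to the best static prices. With probability one, every limit point of $u_m$ is a globally optimal static price vector.

*Proof:* In a nonempty state, a departure has probability at least $\pi_0=\min_{k,\theta}\beta_k(\theta)/\nu^*>0$. From any state, the empty state is therefore reached within $H+1$ steps with probability at least $\pi_0^H$. So Assumption 1 holds with $\bar\tau=(H+1)\pi_0^{-H}$. Payments are observed, which gives Assumption 2. The transition probabilities and mean rewards are polynomials in the rates and prices, which gives Assumption 3(iii). Apply Proposition 1. ■

For example, let $\alpha_k=\exp(a_k-b_ku_k)$, with both $a_k$ and $b_k$ unknown. At fixed prices the law of the process depends on this pair only through $a_k-b_ku_k$. Hence no estimator satisfies Assumption 4 of [1] for all true values, but Corollary 1 applies. It also covers logit demand with substitution between classes.

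## V. Conclusions

For uniformly recurrent Markov reward processes with bounded, observed rewards, the globally optimal average reward can be approached without identifiability. With $s$ bounded derivatives in $l$ unknown parameters, the worst-case regret has order exactly $n^{(l+s)/(l+2s)}$. For analytic models with compact control sets it is $O(\sqrt n)$.

The constant in the analytic case is not explicit, and the lower bounds of [6] suggest that exponential dependence on the dimension cannot be avoided in general. It remains open for which networks these rates can be reached at a computational cost comparable to that of the recursion in [1].
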